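# Dimension-Free Minimax Rates for Zeroth-Order Least Squares under Every Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order fine-tuning uses far fewer steps than there are parameters, and it does not know the Hessian. We determine the minimax sample complexity of two-point zeroth-order least squares in this setting, up to logarithmic factors, for every upper bound on the Hessian eigenvalues. The answer is an explicit sum of three terms in which the ambient dimension does not appear. One term is the rate of ideal Hessian preconditioning on the relevant directions. The other two are the price of not knowing those directions. The lower bound holds for all adaptive algorithms. The matching algorithm combines random subspaces, a learned damped Hessian and a noisy spectral filter. For eigenvalues $i^{-a}$ with $a>1$ and noise variance $\sigma^2$, excess loss $\delta$ costs $\tilde\Theta\big(\sigma^2\delta^{-1-2/a}+\delta^{-1/a}(\sigma/\delta)^{4/(a+1)}\big)$ samples.

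## 1 Introduction

Zeroth-order (ZO) methods fine-tune large models using forward passes alone [2]. Zhao, Ding, Fang and Lin [1] study how the perturbations should be preconditioned. For least squares with Hessian $H$, their method PaZO uses perturbations $H^{-\alpha}u$, and its error bound has leading term $\mathrm{tr}(H^{2\alpha-1})\,\mathrm{tr}(H^{1-2\alpha})/T$. The best choice is $\alpha=1/2$. It gives $d^2/T$, which they propose as the ideal rate.

Two gaps separate this result from its application. The experiments in [1] take $2\cdot10^4$ steps on a model with over $10^9$ parameters, where $d^2/T$ says nothing. Also, the analyzed algorithm is given $H$ or an accurate approximation of it, while a real algorithm must estimate curvature from its own budget. This leaves three questions.

A. What replaces $d^2/T$ when $d$ is arbitrarily large?

B. How much does an unknown Hessian cost any algorithm?

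C. Which preconditioner is worth learning on a finite budget?

We answer them for least squares.

1. (Question *A*.) For every eigenvalue bound, the sample complexity is given by formula (3), up to logarithmic factors in the sample size and the accuracy (Theorems 3.4 and 3.5).
2. (Question *B*.) With a known Hessian, the last term of (3) suffices. The other two terms are unavoidable without it, and each can dominate by a polynomial factor. For power laws they create a second scaling regime (Theorem 3.3).
3. (Question *C*.) A damped inverse $(H+\gamma I)^{-1}$, learned inside random subspaces, attains the optimal rate. A scalar fixed-point equation determines the damping (Section 4).

**Notations.** We write $|v|$ for the Euclidean norm and $\|v\|_B^2=v^\top Bv$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random vectors, $\|v\|_{L^2}^2=\mathbb E|v|^2$. Eigenvalues $\lambda_i(B)$ are in decreasing order, and $D_B(\gamma)=\sum_i\min\{1,\lambda_i(B)/\gamma\}$. The positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants. The symbols $\tilde O,\tilde\Theta$ hide powers of the logarithm $L$ of Section 3.1, which does not involve $d$.

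## 2 Related Work

**Zeroth-order optimization and curvature:** Duchi et al. [3] give minimax rates for two-point convex optimization in terms of $d$. Malladi et al. [2] and Yue et al. [4] prove upper bounds in which the Hessian spectrum replaces $d$. Hessian-informed perturbations with moving-average estimates appear in [1, 5, 6], and Sun et al. [7] adapt a covariance inside a random subspace. Yu et al. [8] find Hessian-dependent optimal rates for quadratic bandits with additive noise. In our model the noise comes from the sample and scales with the curvature of the queried directions.

**Lower bounds from hidden geometry:** Rajaraman and Han [9] show that a hidden linear map makes one-point convex bandits harder than linear bandits. Their proof compares Fisher information about the target with Fisher information about the map, and we follow this general plan. Their hard functions are not quadratic. Dorn et al. [10] use Wishart posteriors for exact function values. Covariance estimation from one or a few projections is studied in [11, 12]. In particular, [12] proves an $\Omega(dr^2)$ bound for estimating a hidden $r$-dimensional subspace. Such bounds do not apply directly here, because an optimizer need not estimate the covariance. Our lower bound also covers regression with limited attribute observation [13]. We know of no published matching bounds for general spectra in either model.

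## 3 Theoretical Results

### 3.1 Problem Setup

We minimize
$$f(\theta)=\mathbb E\,F(\theta;x,y),\qquad F(\theta;x,y)=\tfrac12\,(y-\langle\theta,x\rangle)^2,\qquad \theta\in\mathbb R^d .$$

**Definition 3.1 ($q$-point algorithm).** In each round the algorithm chooses $q$ points, using its past observations and its own randomness. A fresh sample $(x,y)$ is drawn, and the algorithm sees $F(\cdot\,;x,y)$ at those points. After $T$ rounds it outputs some $\hat\theta\in\mathbb R^d$. Memory and computation are unrestricted.

ZO-SGD has $q=2$, and the practical form of PaZO has $q=3$. Each example in a minibatch counts as one round.

**Definition 3.2 (Problem class).** Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\sigma>0$. The class consists of all models $x\sim N(0,H)$, $y=\langle\theta^*,x\rangle+\epsilon$ such that $\lambda_i(H)\le\lambda_i$ for all $i$, $|\theta^*|\le1$, and $\epsilon$ is independent centered Gaussian noise of variance at most $\sigma^2$. Write $f^*=f(\theta^*)$. Let $T_q(\delta)$ be the least $T$ for which some $q$-point algorithm achieves $f(\hat\theta)-f^*\le\delta$ with probability at least $3/4$ on every model in the class.

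The algorithm knows $(\lambda_i)$ and $\sigma$, but not $H$. Gaussian fourth moments give
$$\mathbb E\langle\nabla F(\theta;x,y),v\rangle^2\le 6f(\theta)\,\|v\|_H^2. \tag{1}$$
Our upper bound uses Gaussianity only through (1), and any constant may replace 6.

Fix $0<\delta\le\min\{\lambda_1,\sigma^2\}$ and define
$$D(\gamma)=\sum_i\min\{1,\lambda_i/\gamma\},\qquad k=\#\{i:\lambda_i\ge\delta\},\qquad m=D(\delta),\qquad L=\log\Big(e+\frac{\sigma^2+\sum_i\lambda_i}{\delta}\Big).$$
Thus $k$ counts the directions that matter at accuracy $\delta$, and $m\ge k$ adds the mass of all the others. For $1\le N\le m$, the *critical rank* $r_N$ is the unique positive solution of
$$r_N=D(\delta r_N/N). \tag{2}$$
The complexity will be
$$\boxed{\ \mathcal C(\delta)=m\,r_1^2+k\,r_{N_*}^2+\frac{k^2\sigma^2}{\delta},\qquad N_*=\min\Big\{m,\frac{\sigma^2}{\delta}\Big\}.\ } \tag{3}$$

The number $\gamma=\delta r_N/N$ solves $\gamma/D(\gamma)=\delta/N$, so it decreases with $N$. Also $\delta r_N^2/N=\gamma D(\gamma)$, which is nondecreasing in $\gamma$, and $D(\gamma)\le k+m\delta/\gamma$. Hence
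$$r_m=m,\qquad r_N/N\ \text{ and }\ r_N^2/N\ \text{ are nonincreasing},\qquad Nm\le r_N^2\le k^2+2Nm. \tag{4}$$

### 3.2 Case Study: Power-Law Spectra

**Theorem 3.3 (Scaling law).** *Fix $a>1$ and $q\ge2$, and let $\lambda_i=i^{-a}$. For $\delta\le c\min\{1,\sigma^2\}$ and every $d\ge\delta^{-1/a}$,*
$$T_q(\delta)=\tilde\Theta\Big(\sigma^2\delta^{-1-2/a}+\delta^{-1/a}(\sigma/\delta)^{4/(a+1)}\Big).$$

For fixed $\sigma$, the minimax excess loss is therefore $\tilde\Theta(T^{-a/(a+2)})$. With fully observed samples the rate is $T^{-a/(a+1)}$ [14]. So ZO access multiplies the sample size by about $\delta^{-1/a}$, although $\sum_i\lambda_i/\lambda_1$ is bounded.

The second term dominates when $\sigma^2\ll\delta^{1-1/a}$. In this low-noise regime, no algorithm attains the rate available with a known Hessian.

### 3.3 General Spectra

**Theorem 3.4 (Upper bound).** *For every $d$, $(\lambda_i)$, $\sigma$ and $0<\delta\le\min\{\lambda_1,\sigma^2\}$,*
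$$T_2(CL^2\delta)\le\tilde O(\mathcal C(\delta)).$$

**Theorem 3.5 (Lower bound).** *Under the same conditions, for every fixed $q$,*
$$T_q(c\,\delta)\ge\frac{c_q\,\mathcal C(\delta)}{(L+\log d)^7}.$$
*This holds even if each round reveals $y$ and $q$ adaptively chosen linear measurements of $x$.*

The three terms of (3) have different sources.

- The term $k^2\sigma^2/\delta$ is the ideal rate of [1] with $k$ in place of $d$. If $H$ is known, Lemma A.2 attains it on the eigenspace with eigenvalues at least $\delta$.
- The term $k\,r_{N_*}^2$ pays for building and using about $k$ low-curvature perturbation directions.
- The term $m\,r_1^2$ pays for writing down the answer. Weights must be fitted on about $m$ directions so that the many weak features average out.

For an example, let $k$ eigenvalues equal 1, and let the rest lie below $\delta$ and sum to $\tau\ge k$. Then $m\asymp\tau/\delta$ and $r_N^2\asymp N\tau/\delta$, so
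$$\mathcal C(\delta)\asymp\frac{\tau^2}{\delta^2}+\frac{k\tau\min\{\tau,\sigma^2\}}{\delta^2}+\frac{k^2\sigma^2}{\delta}.$$
The three terms dominate in turn as $\sigma$ grows.

## 4 Algorithm

Since $F$ is quadratic, one central difference returns $\langle\nabla F(\theta;x,y),v\rangle$ exactly. We use only such queries. Define
$$\gamma_N=\delta\max\{r_N/N,\ m/k\}.$$
By (4) and the bound $D(\gamma)\le k+m\delta/\gamma$, the number $\gamma_N\ge\delta$ is nonincreasing in $N$, and
$$1\le D(\gamma_N)\le\min\{r_N,2k\},\qquad \gamma_ND(\gamma_N)\le2\delta r_N^2/N. \tag{5}$$
The algorithm uses two dampings $\bar\gamma\ge\gamma$.

- In *Case 1*, $\sigma^2\le m\delta$, set $\bar\gamma=\gamma_1$ and $\gamma=\gamma_{N_*}$.
- In *Case 2*, $\sigma^2>m\delta$, set $\bar\gamma=\gamma=\gamma_m$.

**Step I. Restrict to a Random Subspace.** Let $M=\lceil Cm\rceil$ and $\nu=4\delta$. Draw $\Phi\in\mathbb R^{d\times M}$ with independent $N(0,1/M)$ entries, and set
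$$g(w)=f(\Phi w)+\tfrac\nu2|w|^2+\sigma^2,\qquad A=\nabla^2g=\Phi^\top H\Phi+\nu I.$$
By (1), one round gives an unbiased estimate $s(w,v)$ of $\langle\nabla g(w),v\rangle$ with
$$\mathbb E\,s(w,v)^2\le12\,g(w)\|v\|_A^2. \tag{6}$$
For a uniform random sign $\varsigma$ and $h^2=(3\sigma^2+\lambda_1)/(\nu|u|^2)$, define $\mathsf{Probe}(u,v)=\varsigma\,s(\varsigma hu,v)/h$, with $\mathsf{Probe}(0,v)=0$. Since $g(0)\le h^2\|u\|_A^2/2$,
$$\mathbb E\,\mathsf{Probe}(u,v)=u^\top Av,\qquad \mathbb E\,\mathsf{Probe}(u,v)^2\le12\|u\|_A^2\|v\|_A^2. \tag{7}$$

**Step II. Learn a Damped Hessian.** Start from a large multiple of $I$. Repeatedly average the current matrix with an estimate of $A$, measured using perturbations preconditioned by the current matrix. Stop when the initial term has decayed to $\bar\gamma I$. This gives a constant-factor approximation of $A+\bar\gamma I$ (Lemma A.1). The step is a full-matrix form of the moving averages in [1, 5, 6], with the ridge-halving schedule of [15].

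**Step III. Build a Filter.** Averaged ZO-SGD with this preconditioner gives a routine $\mathsf{Solve}(u)\approx\nu A^{-1}u$ (Lemma A.2). Let $\mathsf{Filter}$ apply the map $z\mapsto z-\mathsf{Solve}(z)$ a total of $n=\lceil CL\rceil$ times. This is a noisy power method, as in [16]. It suppresses all but the top $k$ eigendirections of $A$ without identifying them.

**Step IV. Update the Parameters.** Let $k_1=\lceil CkL\rceil$. In Case 1, start from $w=0$ and repeat the following $\lceil CL\rceil$ times.

1. Draw $\Psi\in\mathbb R^{M\times k_1}$ with independent $N(0,1/k_1)$ entries.
2. Learn $Q\approx\Psi^\top A\Psi+\gamma I$ as in Step II, and put $P=\Psi Q^{-1}\Psi^\top$.
3. Let $u$ be the average of $\tilde O(kr_{N_*}^2)$ independent copies of $-s(w,p)\,p$ with $p\sim N(0,P)$.
4. Set $w\leftarrow\mathsf{Filter}\big(w+\eta u+\eta\tfrac{\gamma}{\nu}\mathsf{Solve}(u)\big)$, where $\eta$ is a small constant.

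In Case 2, apply $\mathsf{Filter}$ to $k_1$ independent standard Gaussian vectors. Minimize $g$ on the span of the results, using Lemmas A.1 and A.2, and call the result $w$.

In both cases output $\hat\theta=\Phi w$. Apart from $\Phi$ and the query points, the algorithm stores $\tilde O(m^2)$ numbers.

## 5 Conclusion

Formula (3) gives the cost of ZO least squares with an unknown Hessian under any spectral decay. Ideal preconditioning accounts for only one of its three terms. The result is tight up to logarithms, for fixed $q$ and $\delta\le\sigma^2$. The algorithm assumes a known eigenvalue bound and uses the quadratic structure to query distant points. We do not treat nonquadratic losses, and we report no experiments.

## A Proof of Theorem 3.4

We first analyze two subroutines. Each acts on a $j\times j$ matrix $B\succeq0$, which will be $A$ or a compression of $A$.

**Lemma A.1 (Damped Hessian).** *Suppose probes satisfying (7) are available for $B$. Suppose also that $j$ and $\|B\|/\omega$ are at most $e^{CL}$, and that $D_B(\omega)\le\bar D$ with $\bar D\ge1$. Then $\tilde O(j\bar D^2)$ probes give, with probability at least $1-e^{-CL}$, a matrix $Q$ such that*
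$$\tfrac14(B+\omega I)\preceq Q\preceq2(B+\omega I).$$

*Proof.* Take an integer $1\le J\le CL$ with $2^J\omega\ge\|B\|$, and set $Q_0=2^J\omega I$. Suppose $Q_i\succeq\frac14(B+\omega I)$. Then $\tilde B=Q_i^{-1/2}BQ_i^{-1/2}$ has trace at most $4\bar D$. For independent standard Gaussian vectors $u,v$, put
$$X=\mathsf{Probe}(Q_i^{-1/2}u,\,Q_i^{-1/2}v)\;vu^\top .$$
Then $\mathbb EX=\tilde B$. Since $\mathbb E[(v^\top\tilde Bv)vv^\top]\preceq3\,\mathrm{tr}(\tilde B)I$, both $\mathbb EXX^\top$ and $\mathbb EX^\top X$ are at most $VI$, where $V=Cj\bar D^2$.

Replace $X$ by zero when $\|X\|>4JV$. As $X$ has rank one, $|a^\top Xb|\,\|X\|=|X^\top a|\,|Xb|$ for unit vectors $a,b$. By Cauchy–Schwarz, the truncation therefore moves the mean by at most $1/(4J)$ in operator norm. By Lemma C.2, the symmetrized average $\hat B$ of $\tilde O(V)$ copies satisfies $\|\hat B-\tilde B\|\le1/(2J)$.

Set $Q_{i+1}=\frac12Q_i^{1/2}(I+\hat B)Q_i^{1/2}$. This lies within factors $1\pm\frac1{2J}$ of $\frac12(Q_i+B)$. By induction, $Q_i$ lies within a factor 2 of
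$$2^{J-i}\omega I+(1-2^{-i})B .$$
This matrix lies between $\frac12(B+2^{J-i}\omega I)$ and $B+2^{J-i}\omega I$, which maintains the induction hypothesis. Output $Q_J$. ∎

The next lemma is a finite-time form of Polyak–Juditsky averaging [17]. We need its matrix conclusion, because it shows that little error falls in any $k$ given directions.

**Lemma A.2 (Averaged preconditioned ZO-SGD).** *Let $\phi(z)=\phi^*+\frac12\|z-z^*\|_B^2$ with $\phi^*>0$. Suppose one round gives an unbiased estimate of $\langle\nabla\phi(z),v\rangle$ with second moment at most $100\,\phi(z)\|v\|_B^2$. Let $Q\succ0$ satisfy $B\succeq\mu Q$ and $\mathrm{tr}(Q^{-1}B)\le a$. If $T\ge C(ja/\mu)\log(ej\phi(0)/\phi^*)$, then $2T$ rounds give $\bar z$ with*
$$\mathbb E(\bar z-z^*)(\bar z-z^*)^\top\preceq\frac{Ca\phi^*}{T}\,B^{-1}QB^{-1}.$$

*Proof.* Set $z_0=0$, $\eta=1/(300ja)$ and $z_{t+1}=z_t-\eta s_tQ^{-1/2}u_t$. Here $u_t\sim N(0,I)$, and $s_t$ estimates the derivative along $Q^{-1/2}u_t$. Let $\bar z$ be the average of $z_T,\dots,z_{2T-1}$.

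Put $\Delta_t=Q^{1/2}(z_t-z^*)$, $\tilde B=Q^{-1/2}BQ^{-1/2}$ and $E=I-\eta\tilde B$. Then $\Delta_{t+1}=E\Delta_t-\eta\zeta_t$, where the $\zeta_t$ are martingale differences. Given the past,
$$\mathbb E\,\zeta_t\zeta_t^\top\preceq\mathbb E\,s_t^2u_tu_t^\top\preceq300\,a\,\phi(z_t)I.$$
Consequently
$$\mathbb E|\Delta_{t+1}|^2\le\mathbb E|\Delta_t|^2-3\eta\,\mathbb E(\phi(z_t)-\phi^*)+\eta\phi^*.$$
This gives $\mathbb E|\Delta_t|^2\le(2e^{-\eta\mu t}\phi(0)+\phi^*)/\mu$. Telescoping from $0$ and from $t_0=\lfloor T/2\rfloor$ then gives
$$\sum_{t<2T}\mathbb E\phi(z_t)\le5T\phi(0),\qquad\sum_{t_0\le t<2T}\mathbb E\phi(z_t)\le5T\phi^*.$$
Unrolling the recursion,
$$\tilde B\sum_{t=T}^{2T-1}\Delta_t=\frac{E^T-E^{2T}}{\eta}\Delta_0-\sum_{t<2T}\big(E^{(T-1-t)_+}-E^{2T-1-t}\big)\zeta_t .$$
Each coefficient of a $\zeta_t$ has norm at most 1, and at most $e^{-\eta\mu T/2}$ if $t<t_0$. The first term has squared norm at most $CjaT\phi(0)e^{-2\eta\mu T}$. By the choice of $T$, the second moment matrix of the right side is at most $CaT\phi^*I$. Multiply by $Q^{-1/2}\tilde B^{-1}/T$ to finish. ∎

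*Proof of Theorem 3.4.*

**Step I (The subspace).** Apply Lemma C.3 to $H$ with threshold $\delta$ and subspace $\mathrm{span}(\theta^*)$. Parts (i) and (ii) give $\lambda_{k+1}(A)\le2\nu$. They also give a vector $w$ with $|w|\le2$ and $H_>(\Phi w-\theta^*)=0$, so that $\|\Phi w-\theta^*\|_H\le5\sqrt\delta$. Hence the minimizer $w^*$ of $g$ has $g(w^*)\le f^*+\sigma^2+21\delta$. It follows that
$$|w^*|^2\le11,\qquad g(w^*)\asymp\sigma^2,\qquad f(\Phi w)-f^*\le\tfrac12\|w-w^*\|_A^2+21\delta\quad\text{for all }w. \tag{8}$$
By Markov's inequality we may also assume that $\|A\|\le e^{CL}\delta$ and that $D_A(\omega)\le CD(\omega)$ for $\omega\in\{\gamma,\bar\gamma\}$. Here the ridge contributes at most $M\nu/\omega\le CD(\omega)$, because $\omega D(\omega)\ge m\delta$. All these events hold with probability at least $0.99$, and we condition on them.

**Step II (The solver).** Lemma A.1 approximates $A+\bar\gamma I$ in $\tilde O(mD(\bar\gamma)^2)$ rounds. Condition on its success. For $u\ne0$ let
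$$\phi(z)=\tfrac12\|z-\nu A^{-1}u\|_A^2+\nu|u|^2 .$$
Then $\phi(0)\le2\phi^*$ and $\|z\|_A^2\le4\phi(z)$. So $\mathsf{Probe}(z,v)-\nu u^\top v$ is a valid oracle for Lemma A.2, with $a=CD(\bar\gamma)$ and $1/\mu=C\bar\gamma/\delta$. This defines $\mathsf{Solve}(u)=\nu A^{-1}u+e$.

We measure errors using the positive definite matrix $W$ given by
$$W^2=\frac{\gamma}{\nu}A^2(A+\gamma I)^{-1},\qquad\text{so that}\qquad\frac\nu5I\preceq\frac A5\preceq W^2\preceq\frac{A^2}{\nu}.$$
Let $\varepsilon=c_0/n$ for a small constant $c_0$. Since $\bar\gamma\ge\gamma$, we have $A^{-2}(A+\bar\gamma I)\preceq(\bar\gamma/\nu)W^{-2}$. Lemma A.2 therefore gives
$$\mathbb E[Wee^\top W]\preceq\frac{\varepsilon^2\nu|u|^2}{5M}I,\qquad\text{and hence}\qquad\mathbb E[ee^\top]\preceq\frac{\varepsilon^2|u|^2}{M}I, \tag{9}$$
using $\tilde O(m\bar\gamma D(\bar\gamma)/\delta)$ rounds.

By (5), in Case 1 the preconditioner and each solve cost $\tilde O(mr_1^2)$. In Case 2 the preconditioner costs $\tilde O(mk^2)$ and each solve costs $\tilde O(m^2)$.

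**Step III (The filter).** Let $\Pi$ project onto the top $k$ eigenvectors of $A$, and let $S=I-\nu A^{-1}$. Then $0\preceq S\preceq I$, and $S\preceq\frac12I$ on $\ker\Pi$. The matrices $S,W,\Pi$ commute. Put
$$\kappa=\sqrt{k/M},\qquad[z]=|\Pi z|+\kappa|z|,$$
and take $n=\lceil CL\rceil$ large enough that $(3/4)^n\le\varepsilon\kappa$. We claim that $\mathsf{Filter}(z)=S^nz+e$ with
$$\|We\|_{L^2}\le Cc_0\sqrt\nu\,[z],\qquad\|\theta^\top e\|_{L^2}\le5c_0[z]/\sqrt k\quad\text{for unit }\theta. \tag{10}$$

Write the iterates as $z_{i+1}=Sz_i-e_i$ with $z_0=z$. Let $x_i=\|\Pi z_i\|_{L^2}$ and $y_i=\|(I-\Pi)z_i\|_{L^2}$. By (9),
$$x_{i+1}\le x_i+\varepsilon\kappa(x_i+y_i),\qquad y_{i+1}\le\tfrac12y_i+\varepsilon(x_i+y_i).$$
So $x_i+\kappa y_i$ grows by a factor of at most $1+2\varepsilon$ per step, which gives $x_i\le2[z]$. The second recursion then yields
$$\|z_i\|_{L^2}\le\big(4+(3/4)^i/\kappa\big)[z].$$
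Now $e=-\sum_{i<n}S^{n-1-i}e_i$, and $\|S^l\|_F\le\sqrt M(\kappa+2^{-l})$. By (9),
$$\|We\|_{L^2}\le\varepsilon\sqrt\nu\sum_{i<n}(\kappa+2^{i+1-n})\|z_i\|_{L^2},\qquad\|\theta^\top e\|_{L^2}\le\frac{\varepsilon}{\sqrt M}\sum_{i<n}\|z_i\|_{L^2}.$$
Each summand of the first sum is at most $C[z]$. Each summand of the second is at most $5[z]/\kappa$. This proves (10).

**Step IV (Case 1).** Consider one iteration from a given $w$. Put
$$v=W(w^*-w),\qquad V=\delta+|v|^2,\qquad A_\gamma=A+\gamma I,\qquad\tilde P=A_\gamma^{1/2}PA_\gamma^{1/2}.$$
Let $\mathcal E$ be the span of $v$ and the range of $\Pi$. Since $D_A(\gamma)\le Ck$, Lemma C.3 applies to $A$ with threshold $\gamma$ and subspace $A_\gamma^{1/2}\mathcal E$. Markov's inequality gives $D_{\Psi^\top A\Psi}(\gamma)\le CL\,D(\gamma)$, so learning $Q$ costs $\tilde O(kD(\gamma)^2)$ rounds. Except with probability $c/L$, the following hold:
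$$c|b|^2\le b^\top\tilde Pb\le C|b|^2\ \ (b\in\mathcal E),\qquad\|\tilde P\|\le4(1+\|\Psi\|^2)\le\frac C{\kappa^2},\qquad\mathrm{tr}(AP)\le CL\,D(\gamma). \tag{11}$$
The middle bound uses $\Psi^\top A_\gamma\Psi\preceq(1+\|\Psi\|^2)(\Psi^\top A\Psi+\gamma I)$. Condition on $\Psi,Q$ satisfying (11).

Let $\tilde u=\sqrt{\gamma/\nu}\,A_\gamma^{1/2}u$. Since $\mathbb Eu=PA(w^*-w)$, we have $\mathbb E\tilde u=\tilde Pv$. By (6), a single sample of $\tilde u$ has covariance at most $36(\gamma/\nu)\,\mathrm{tr}(AP)\,g(w)\tilde P$. In Case 1, $g(w)\le CN_*V$ by (8), and $\gamma D(\gamma)/\nu\le r_{N_*}^2/N_*$ by (5). So $\tilde O(kr_{N_*}^2)$ samples ensure
$$\mathrm{Cov}(\tilde u)\preceq\frac{\varepsilon^2V}{k_1}\tilde P.$$
As $\tilde P$ has rank at most $k_1$, (11) gives
$$\|\Pi(\tilde u-\tilde Pv)\|_{L^2}\le C\varepsilon\sqrt V,\qquad\mathbb E|\tilde u|^2\le\|\tilde P\|\,(v^\top\tilde Pv+\varepsilon^2V)\le CV/\kappa^2 .$$

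Let $z$ be the input of the filter, and let $e$ be the error of $\mathsf{Solve}(u)$. Then
$$v':=W(w^*-z)=v-\eta\tilde u-\eta(\gamma/\nu)We .$$
Since $\gamma^2|u|^2/\nu\le|\tilde u|^2$, (9) bounds the conditional second moment matrix of $(\gamma/\nu)We$ by $\varepsilon^2|\tilde u|^2I/M$. For a small constant $\eta$, the compression of $I-\eta\tilde P$ to $\mathcal E$ has norm at most $1-c_1$, where $c_1>0$ is absolute. Therefore
$$\|\Pi v'\|_{L^2}\le(1-c_1)|v|+C\varepsilon\sqrt V,\qquad\kappa\|v'\|_{L^2}\le C\sqrt V .$$
Together with $|w^*|\le C$ and $W^2\succeq\nu I/5$, this gives $\sqrt\nu\,\|[z]\|_{L^2}\le C\sqrt V$.

Let $e'$ be the filter error. The next value of $v$ is
$$v_+=W(I-S^n)w^*+S^nv'-We'.$$
The first term has norm at most $Cn\sqrt\delta$, since $I-S^n\preceq n\nu A^{-1}$. The second has norm at most $|\Pi v'|+\varepsilon\kappa|v'|$. The third has $L^2$ norm at most $Cc_0\sqrt V$ by (10). For small $c_0$ we obtain
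$$\|v_+\|_{L^2}\le(1-c_1/2)|v|+Cn\sqrt\delta .$$

Initially $|v|^2\le e^{CL}\delta$. The event that (11) holds in all $\lceil CL\rceil$ iterations has probability at least $0.99$. The expectation of the final $|v|^2$ restricted to this event is at most $CL^2\delta$. Markov's inequality, (8) and $A\preceq5W^2$ give the claimed accuracy. The total cost is $\tilde O(mr_1^2+kr_{N_*}^2)$.

**Step IV (Case 2).** Let $z=\mathsf{Filter}(\xi)=S^n\xi+e$ with $\xi\sim N(0,I_M)$. We have $\|[\xi]\|_{L^2}\le2\sqrt k$ and $\mathrm{tr}\,S^{2n}\le2k$. So (10) gives
$$\mathbb E|z|^2\le Ck,\qquad\mathbb E\,ee^\top\preceq100c_0^2I,\qquad\mathbb E\,zz^\top\preceq4I.$$
Let $\bar z=z\,\mathbf 1\{|z|^2\le C'k\}$, with $C'$ so large that $\bar z=z$ with probability at least $0.95$.

Let $\Pi_0$ project onto the eigenvectors of $A$ with eigenvalue at least $2n\nu$. On its range, $S^n\succeq\frac12I$. For a unit vector $\theta$ in this range, $|\theta^\top S^n\xi|\ge1/4$ with probability at least $0.6$, and $|\theta^\top e|\le1/8$ with probability at least $0.95$. Thus $\mathbb E(\theta^\top\bar z)^2\ge1/128$.

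Let $\hat Z$ be the average of $\bar z\bar z^\top$ over the $k_1$ filtered vectors. By Lemma C.2, with probability at least $0.99$ we have $\|\hat Z\|\le5$ and $\Pi_0\hat Z\Pi_0\succeq\Pi_0/256$. The vector
$$w'=\hat Z(\Pi_0\hat Z\Pi_0)^\dagger w^*$$
lies in the span of the filtered vectors. It satisfies $\Pi_0w'=\Pi_0w^*$ and $|w'|\le C$. Hence $\|w'-w^*\|_A^2\le2n\nu|w'-w^*|^2\le CL\delta$.

In an orthonormal basis of this span, the Hessian $B$ of $g$ is at least $\nu I$. So Lemma A.1 with $\omega=\nu$ approximates $B$ within constant factors, in $\tilde O(k^3)$ rounds. Lemma A.2, with $a=Ck_1$ and $\mu=c$, then comes within expected error $\delta$ of the minimum on the span, in $\tilde O(k^2\sigma^2/\delta)$ rounds. Markov's inequality and (8) give the claimed accuracy. The total cost is $\tilde O(km^2+k^2\sigma^2/\delta)$, and here $r_{N_*}=m$. ∎

## B Proof of Theorem 3.5 and Theorem 3.3

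In the proof of Theorem 3.5, $L$ stands for $L+\log d$. Constants may depend on $q$, except those in Step I. We may assume $T\le\mathcal C(\delta)$, so $\log(1+T)\le CL$.

*Proof of Theorem 3.5.*

**Step I (Two priors).** Let $p$ maximize $p\min\{\lambda_p,\delta\}$. Put
$$\mu=\min\{\lambda_p,\delta\},\qquad m_0=p\mu/\delta,\qquad\alpha=m_0^{-1/2},\qquad k'=\lceil k/4\rceil .$$
Then $k\le m_0\le p$, and summing a harmonic series gives $m\le Lm_0$.

We will choose a number $N\in[1,\sigma^2/\delta]$ and an index $j\le k$. Put $s=\lfloor j/4\rfloor$ and $\beta^2=\lambda_j/(m_0\delta)$. Note that $s+k'\le k$. Let $\Gamma\in\mathbb R^{p\times s}$ and $G\in\mathbb R^{p\times k'}$ be independent standard Gaussian matrices. The normalized data are
$$\tilde x=b\,\tilde y+z,\qquad\tilde y\sim N(0,1),\quad z\sim N(0,\Sigma)\ \text{ independent}.$$

- *Prior 1:* $N=1$, $\ \Sigma=I+\beta^2\Gamma\Gamma^\top$, and $b\sim N(0,I_p/m_0)$.
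- *Prior 2:* $\Sigma=I+\beta^2\Gamma\Gamma^\top+\alpha^2GG^\top$, and $b=\alpha Ga$ with $a\sim N(0,I_{k'}/(Nk'))$.

The columns of $\Gamma$ are hidden sharp directions that add noise to each measurement. The columns of $G$ are hidden directions that carry the signal.

The pair $(\tilde x,\tilde y)$ is jointly Gaussian, so it follows a linear model with independent noise. With $B=b^\top\Sigma^{-1}b$, its loss satisfies
$$2\tilde f(\theta)=(1-\theta^\top b)^2+\|\theta\|_\Sigma^2,\qquad\tilde\theta^*=\frac{\Sigma^{-1}b}{1+B},\qquad2\tilde f^*=\frac1{1+B}.$$

We claim that, with probability at least $0.9$, $\|\Gamma\|,\|G\|\le C\sqrt p$, $\ |b|^2\le Cp/m_0$, and
$$\frac{B}{1+B}\ge\frac cN,\qquad|\tilde\theta^*|^2\le\frac{Cm_0}{Np}. \tag{12}$$
Let $\Sigma_0=I+\beta^2\Gamma\Gamma^\top$. Its inverse dominates the projection onto $\ker\Gamma^\top$, which has dimension $p-s\ge\max\{3p/4,k'\}$.

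Under Prior 1, this gives $B\ge cp/m_0$, and $|\tilde\theta^*|\le|b|/B$.

Under Prior 2, it gives $\Lambda:=\alpha^2G^\top\Sigma_0^{-1}G\succeq c(p/m_0)I$. For large $p$ this is Lemma C.1, and for bounded $p$ it follows from almost sure full rank. We also have $|a|^2\asymp1/N$. Then (12) follows from
$$\Sigma^{-1}b=\alpha\Sigma_0^{-1}G(I+\Lambda)^{-1}a,\qquad B=a^\top\Lambda(I+\Lambda)^{-1}a .$$

The actual instance is $x=c_1\sqrt\mu\,(\tilde x,0)\in\mathbb R^d$ and $y=c_2\sqrt{N\delta}\,\tilde y$. On the event above, Weyl's inequality bounds $\lambda_i(H)$ by $Cc_1^2\lambda_j$ for $i\le s$, by $Cc_1^2\delta$ for $s<i\le k$, and by $c_1^2\mu$ for $k<i\le p$. The other eigenvalues vanish. Also $|\theta^*|\le Cc_2/c_1$, and the noise variance is at most $c_2^2N\delta$. So for small $c_1$ and smaller $c_2$, the instance belongs to the class. Its excess loss is $c_2^2N\delta$ times the normalized excess loss.

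**Step II (Reduction to information bounds).** Fix the algorithm's random seed and the labels $\tilde y_1,\dots,\tilde y_T$. They are independent of the parameters. With probability at least $0.99$ all $\tilde y_t^2\le CL$, and we assume this.

In round $t$ the algorithm sees $V_t^\top\tilde x_t$, where $V_t\in\mathbb R^{p\times q}$ is determined by the past. This simulates $q$ loss values. We may assume that $q\le p$ and that $V_t$ has full rank. Define
$$U_t=V_t(V_t^\top\Sigma V_t)^{-1/2},\qquad J_t=U_tU_t^\top,\qquad J=\sum_{t\le T}J_t .$$
Since $U_t^\top\Sigma U_t=I_q$, the matrices $U_t$, $\beta U_t^\top\Gamma$ and (under Prior 2) $\alpha U_t^\top G$ have operator norm at most 1. Put
$$\rho=Nm_0,\qquad R=(J+\rho I)^{-1},\qquad K=JR,\qquad h=\mathbb E\,\mathrm{tr}K .$$
Under Prior 2 also put
$$\rho'=Nk',\qquad\mathcal N=\alpha^2G^\top JG,\qquad Y=\rho'(\mathcal N+\rho'I)^{-1},\qquad h'=\mathbb E\,\mathrm{tr}(I-Y).$$
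Thus $h$ counts well-measured directions of the feature space, and $h'$ counts well-measured directions of $a$. Since $\mathrm{tr}J$ and $\mathrm{tr}\,\mathcal N$ are at most $qT$,
$$h\le qT/\rho,\qquad h'\le qT/\rho'. \tag{13}$$

Condition on $\Gamma$, $G$ and the observations. Under Prior 1, the posterior of $b$ is Gaussian with precision $\rho I+\sum_t\tilde y_t^2J_t$. Under Prior 2, the posterior of $a$ is Gaussian with precision $\rho'I+\alpha^2\sum_t\tilde y_t^2G^\top J_tG$.

Let $\bar b$ be the posterior mean of $b$. We have $\Sigma\succeq I$, and under Prior 2 also $\alpha^2G^\top\Sigma^{-1}G\preceq I$. The law of total variance therefore gives
$$\mathbb E\,\bar b^\top\Sigma^{-1}\bar b\le CLh/m_0\ \ \text{(Prior 1)},\qquad\mathbb E\,\bar b^\top\Sigma^{-1}\bar b\le CLh'/(Nk')\ \ \text{(Prior 2)}.$$
The posterior is symmetric about $\bar b$. So with probability at least $1/2$, the normalized output satisfies $\hat\theta^\top b\le\hat\theta^\top\bar b$. In that case
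$$2\tilde f(\hat\theta)\ge1-2\hat\theta^\top\bar b+\|\hat\theta\|_\Sigma^2\ge1-\bar b^\top\Sigma^{-1}\bar b .$$
Suppose that, for a sufficiently small constant $c_3$,
$$h\le c_3m_0/L\ \ \text{(Prior 1)}\qquad\text{or}\qquad h'\le c_3k'/L\ \ \text{(Prior 2)}. \tag{14}$$
By (12) and Markov's inequality, with probability above $1/4$ the instance is in the class and the excess loss exceeds $c\delta$. So it suffices to prove (14).

**Step III (Integration by parts).** The matrix $J$ is chosen adaptively and can be correlated with $\Gamma$ and $G$. We control this correlation by the integration by parts behind the van Trees inequality [18], using vector fields built from $J$ itself.

Let $(Z,\omega)$ be $(\Gamma,\beta)$ or $(G,\alpha)$. Let $\ell$ be the log-likelihood of the observations as a function of $Z$, with the other independent parameters fixed. For a field $X$ depending on the parameters and the observations,
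$$\mathbb E\langle X,Z\rangle=\mathbb E\,\mathrm{div}_ZX+\mathbb E\langle X,\nabla_Z\ell\rangle . \tag{15}$$
This is Gaussian integration by parts with the observations, and hence all $V_t$, held fixed. It is valid because $\Sigma\succeq I$ makes the likelihood smooth and bounded, and our fields and their derivatives grow polynomially.

*The score.* Given the parameters and the past, $\xi_t=U_t^\top z_t$ is standard Gaussian. The dependence of $\Sigma$ on $Z$ contributes $\sum_t\zeta_t$ to $\nabla_Z\ell$, where
$$\zeta_t=\omega^2U_t(\xi_t\xi_t^\top-I)U_t^\top Z .$$
These are martingale differences. Since $\mathbb E(\xi_t\xi_t^\top-I)^2=(q+1)I$, their conditional moments satisfy
$$\mathbb E\,\zeta_t\zeta_t^\top\preceq C\omega^2J_t,\qquad\mathbb E\,\zeta_t^\top\zeta_t\preceq C\omega^4Z^\top J_tZ. \tag{16}$$
For $Z=\Gamma$ this is the whole score. For $Z=G$, the dependence of $b$ on $G$ adds $\alpha\sum_t\tilde y_tU_t\xi_ta^\top$. This term has expected squared Frobenius norm at most $C\alpha^2LT/N$.

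*The dependence of $J$ on $Z$.* We have
$$dJ=-\omega^2\sum_tJ_t\,(dZ\,Z^\top+Z\,dZ^\top)\,J_t .$$
The linear maps $E\mapsto A_1EA_2$ and $E\mapsto A_1E^\top A_2$ have traces $\mathrm{tr}A_1\,\mathrm{tr}A_2$ and $\mathrm{tr}(A_1^\top A_2)$. Given matrices $P,Q$, put $M_t=U_t^\top PU_t$ and $M_t'=\omega^2U_t^\top QZ^\top U_t$. Then the trace of the map $dZ\mapsto P\,dJ\,Q$ has absolute value
$$\Big|\sum_t\big(\mathrm{tr}M_t\,\mathrm{tr}M_t'+\mathrm{tr}(M_t^\top M_t')\big)\Big|\le(q+1)\sum_t\|M_t\|_F\|M_t'\|_F. \tag{17}$$

**Step IV (Two information bounds).** The first lemma gives the cost of one well-measured direction. The algorithm either averages out the sharp noise or spends about $s^2$ rounds avoiding it.

**Lemma B.1.** *If $s\ge1$, then under either prior*
$$h\le\frac{CT}{\rho\beta^2s}+\frac{CLT}{s^2}.$$

*Proof.* Apply (15) with $Z=\Gamma$ and $X=K\Gamma$. We repeatedly use $\beta^2\,\mathrm{tr}(\Gamma^\top J\Gamma)\le qT$.

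Since $K\preceq J/\rho$, we have $\langle X,\Gamma\rangle\le qT/(\rho\beta^2)$.

Since $KR^{-1}K\preceq J$, we have $|\langle X,\nabla\ell\rangle|\le\beta^{-1}\sqrt{qT}\,\|R^{1/2}\nabla\ell\|_F$. By (16) and Lemma C.4, the expectation of this is at most $C\sqrt{LTh}$.

Since $dK=\rho R\,dJ\,R$, the divergence is $s\,\mathrm{tr}K$ plus a term of type (17) with $P=R$ and $Q=\rho R\Gamma$. Here $0\preceq M_t\preceq I$, so $\sum_t\|M_t\|_F^2\le\mathrm{tr}K$. Also
$$\sum_t\|M_t'\|_F^2\le\beta^2\rho^2\,\mathrm{tr}(\Gamma^\top RJR\Gamma)\le qT.$$
So this term is at most $C\sqrt{T\,\mathrm{tr}K}$ in absolute value.

Altogether $sh\le qT/(\rho\beta^2)+C\sqrt{LTh}$. Solving for $h$ proves the lemma. ∎

The second lemma shows that, when $N\ll m_0$, the algorithm cannot make up for a small $h$ by aiming its measurements at $G$.

**Lemma B.2.** *Under Prior 2,*
$$h'\le6h+CL\Big(\frac{Nk'}{m_0}+\frac{T}{Nk'm_0}\Big).$$

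*Proof.* Apply (15) with $Z=G$ and $X=KGY$. Put
$$w=\langle X,G\rangle=\|K^{1/2}GY^{1/2}\|_F^2 .$$
Then $|\langle X,\nabla\ell\rangle|\le\sqrt w\,\|\nabla\ell\,Y^{1/2}\|_F$. Apply Lemma C.4 to the $\zeta_t^\top$, using the second bound in (16), and add the other part of the score. This gives
$$\mathbb E\|\nabla\ell\,Y^{1/2}\|_F^2\le C\alpha^2L\,(Nk'^2+T/N).$$

The divergence has four parts. We use $dY=-Y\,d\mathcal N\,Y/\rho'$ and $\mathrm{tr}(Y\mathcal N)\le\rho'k'$.

1. The middle factor $G$ contributes $\mathrm{tr}K\,\mathrm{tr}Y\le k'\,\mathrm{tr}K$.
2. The two explicit factors $G$ in $\mathcal N$ contribute
$$-\frac{\alpha^2}{\rho'}\big[\mathrm{tr}(YG^\top JKG)\,\mathrm{tr}Y+\mathrm{tr}(YG^\top KJGY)\big].$$
This is nonpositive because $JK=KJ\succeq0$.
3. The matrix $J$ inside $K$ contributes a term of type (17) with $P=R$ and $Q=\rho RGY$. Here $\|M_t\|_F\le\sqrt q/\rho$. Cauchy–Schwarz and $\rho^2RJR\preceq J$ give $\sum_t\|M_t'\|_F\le\mathrm{tr}(Y\mathcal N)$. So the term is at most $C\rho'k'/\rho=C\alpha^2k'^2$.
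4. The matrix $J$ inside $\mathcal N$ contributes a term of type (17) with $P=-\alpha^2KGYG^\top/\rho'$ and $Q=GY$. Here $\|M_t\|_F\le\alpha\sqrt w/\rho'$ and $\sum_t\|M_t'\|_F\le\mathrm{tr}(Y\mathcal N)$. So the term is at most $C\alpha k'\sqrt w$.

Substituting in (15) and absorbing the terms in $\sqrt{\mathbb Ew}$,
$$\mathbb Ew\le2k'h+C\alpha^2L\,(Nk'^2+T/N). \tag{18}$$

Now $\mathrm{tr}(I-Y)=\alpha^2\,\mathrm{tr}(YG^\top JG)/\rho'$. Split $J$ into its spectral parts above $\rho$ and at most $\rho$. The first part has rank at most $2\,\mathrm{tr}K$. It contributes at most its rank, because $Y^{1/2}\mathcal NY^{1/2}\preceq\rho'I$. The second part is at most $2\rho K$, so it contributes at most $2\rho\alpha^2w/\rho'=2w/k'$. Thus $h'\le2h+2\,\mathbb Ew/k'$, and (18) finishes the proof. ∎

**Step V (Choice of parameters).** We first show that for each $N\le m$, the index $j$ can be chosen so that
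$$h\le CL^3T/r_N^2. \tag{19}$$
If $r_N^2\le2Nm$ or $r_N\le8L$, take $j=1$, so that $s=0$, and use (13).

Otherwise let $\gamma=\delta r_N/N$. The indices above $k$ contribute at most $m\delta/\gamma\le r_N/2$ to $D(\gamma)=r_N$. So some $j\le k$ has
$$j\min\{1,\lambda_j/\gamma\}\ge r_N/(2L).$$
For this $j$ we get $s\ge j/8\ge r_N/(16L)$ and $\rho\beta^2s=Ns\lambda_j/\delta\ge r_N^2/(16L)$. Lemma B.1 now gives (19).

We treat the three terms of (3) in turn.

*The term $mr_1^2$.* Use Prior 1. By (19), condition (14) holds if $T\le c\,mr_1^2/L^5$.

*The term $k^2\sigma^2/\delta$.* Use Prior 2 with $N=\sigma^2/\delta$ and $j=1$. By (13), condition (14) holds if $T\le c\,k^2\sigma^2/(\delta L)$.

*The term $kr_{N_*}^2$.* Let $c_4$ be a small constant. If $c_4m<L^3$, this term is at most $km^2\le CL^6k^2\sigma^2/\delta$, and the previous bound covers it.

Otherwise use Prior 2 with $N=\min\{\sigma^2/\delta,\ c_4m/L^3\}$, and suppose $T\le c_4kr_N^2/L^4$. By (4), $r_N^2\le3kNm$. So (19) and $m\le Lm_0$ bound each term in Lemma B.2 by $Cc_4k'/L$, and (14) holds. Finally, (4) gives
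$$r_N^2\ge(N/N_*)\,r_{N_*}^2\ge c_4\,r_{N_*}^2/L^3 .$$

Taking the largest of the three bounds proves Theorem 3.5. ∎

*Proof of Theorem 3.3.* Constants here depend on $a$ and $q$. If $d\ge\lfloor\delta^{-1/a}\rfloor$, then $D(\gamma)\asymp\gamma^{-1/a}$ for $\delta\le\gamma\le C$. Hence $k\asymp m\asymp\delta^{-1/a}$ and $r_N\asymp(N/\delta)^{1/(a+1)}$. So
$$\mathcal C(\delta)\asymp\delta^{-1/a}(N_*/\delta)^{2/(a+1)}+\sigma^2\delta^{-1-2/a}.$$
We may replace $N_*$ by $\sigma^2/\delta$, because the last term dominates whenever $\sigma^2/\delta\ge m$.

For the upper bound, apply Theorem 3.4 at accuracy $\delta/(CL^2)$, padding with zero features if necessary. For the lower bound, apply Theorem 3.5 at accuracy $\delta'=\delta/c$ to the first $\lfloor\delta'^{-1/a}\rfloor$ coordinates. For that subproblem the logarithm of the dimension is $O(L)$. ∎

## C Auxiliary Lemmas

The first two lemmas are published results.

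**Lemma C.1 (Gaussian matrices [19, 20]).** *Let $X$ be an $n\times j$ standard Gaussian matrix and let $B\succeq0$. Each of the following holds with probability at least $1-e^{-t^2/2}$:*
$$\|B^{1/2}X\|\le\sqrt{\mathrm{tr}B}+\|B\|^{1/2}(\sqrt j+t),\qquad s_{\min}(X)\ge\sqrt j-\sqrt n-t\quad(n\le j).$$

**Lemma C.2 (Matrix Bernstein [21]).** *Let $X$ be a random $n\times n$ matrix with $\|X\|\le b$, $\mathbb EXX^\top\preceq VI$ and $\mathbb EX^\top X\preceq VI$. With probability at least $1-\pi$, the average of $\lceil C(V/\varepsilon^2+b/\varepsilon)\log(2n/\pi)\rceil$ independent copies is within $\varepsilon$ of $\mathbb EX$ in operator norm.*

The last two are standard, and we include their proofs.

**Lemma C.3 (Gaussian sketches).** *Split an $n\times n$ matrix $B\succeq0$ into its spectral parts $B_>$ above $\omega$ and $B_\le$ at most $\omega$. Let $\mathcal E$ be a subspace and $\mathcal E'=\mathcal E+\mathrm{range}\,B_>$. Let $\Psi\in\mathbb R^{n\times j}$ have independent $N(0,1/j)$ entries, where $j\ge C(D_B(\omega)+\dim\mathcal E+t)$. With probability at least $1-4e^{-t}$:*

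*(i) the singular values of $\Psi^\top$ restricted to $\mathcal E'$ lie in $[\frac12,2]$;*

*(ii) $\|B_\le^{1/2}\Psi\|^2\le4\omega$ and $\|\Psi\|\le2+\sqrt{n/j}$;*

*(iii) $b^\top\Psi(\Psi^\top B\Psi+\omega I)^{-1}\Psi^\top b\asymp b^\top(B+\omega I)^{-1}b$ for all $b\in\mathcal E$.*

*Moreover, $\mathbb ED_{\Psi^\top B\Psi}(\omega')\le D_B(\omega')$ for every $\omega'>0$.*

*Proof.* We have $D_B(\omega)=\mathrm{rank}\,B_>+\mathrm{tr}\,B_\le/\omega$, so (i) and (ii) follow from Lemma C.1.

By (ii), replacing $B$ with $B_>$ changes each side of (iii) by a constant factor. The left side then equals
$$\max_v\big\{2b^\top\theta-\|\theta\|_{B_>}^2-\omega|v|^2\big\},$$
where $\theta$ is the projection of $\Psi v$ onto $\mathcal E'$. By (i), every $\theta\in\mathcal E'$ arises in this way, and the shortest such $v$ has $|v|\asymp|\theta|$. This proves (iii).

Finally, splitting at $\omega'$ and using Weyl's inequality gives $D_{\Psi^\top B\Psi}(\omega')\le\mathrm{rank}\,B_>+\mathrm{tr}(\Psi^\top B_\le\Psi)/\omega'$. Take expectations. ∎

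**Lemma C.4 (Self-normalized sums, after [22]).** *Let $\zeta_1,\dots,\zeta_T$ be matrix martingale differences with $\mathbb E[\zeta_t\zeta_t^\top\mid\text{past}]\preceq vA_t$, where $A_t$ is predictable and $0\preceq A_t\preceq I$. Let $\bar A=\sum_tA_t$ and $\rho\ge1$. Then*
$$\mathbb E\Big\|(\bar A+\rho I)^{-1/2}\sum_t\zeta_t\Big\|_F^2\le v\,(1+\log(1+T))\;\mathbb E\,\mathrm{tr}\big(\bar A(\bar A+\rho I)^{-1}\big).$$

*Proof.* The matrices $\Lambda_t=\rho I+\sum_{i\le t}A_i$ are predictable and increasing. So in step $t$, the quantity $\mathbb E\|\Lambda_t^{-1/2}\sum_{i\le t}\zeta_i\|_F^2$ grows by at most
$$v\,\mathbb E\,\mathrm{tr}(\Lambda_t^{-1}A_t)\le v\,\mathbb E(\log\det\Lambda_t-\log\det\Lambda_{t-1}).$$
The sum over $t$ is $v\,\mathbb E\log\det(I+\bar A/\rho)$. Now apply $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$ to each eigenvalue $x\le T$ of $\bar A/\rho$. ∎
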